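# The Number of Cost Evaluations Needed to Solve Production-Transportation Problems with a Capacitated Head Factory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacitated head factory and $m$ regional branch factories supply $n$ warehouses, and the concave production costs are given by value oracles. For fixed $m$ we ask how many evaluations of these costs an exact algorithm needs in the worst case. When the head factory produces at no cost, the answer is $\Theta(n^{(m+1)/2})$ for odd $m\geqslant 3$, and $n^{5/2}$ up to a factor $O(\sqrt{\log n})$ for $m=4$. For even $m\geqslant 6$ the exponent lies between $(m+1)/2$ and $m/2+1-2/m$. When the head factory has a concave cost as well, that cost must be evaluated $\Theta(n^{\lceil m/2\rceil})$ times. The lower bounds need no complexity assumption and hold for randomized algorithms.

**Key words:** Concave minimization, production-transportation problem, resource allocation problem, oracle complexity, Minkowski sum.

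## 1. Introduction

Consider a firm whose $n$ warehouses are divided among $m$ regions. A warehouse can be served by the branch factory of its region and by a head factory common to all regions. Transportation costs are linear and production costs are concave. Three cases arise:

(P1): The head factory has capacity $b$ and no production cost.

(P2): The head factory has a concave production cost and unlimited capacity.

(P3): The head factory has both capacity $b$ and a concave production cost.

Kuno and Utsunomiya [6] solved (P1) and (P2) by dynamic programming, using $O(nb)$ evaluations of each cost function for (P1). They also showed that, in some optimal solution, all branch factories but one produce amounts from a list of $n+m$ numbers known in advance. Thus $n+m$ evaluations reveal every production cost in that solution except one. We ask how many more evaluations this last term requires.

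For $m=1$, $O(n)$ evaluations suffice by the method of Tuy *et al.* [9], and strongly polynomial algorithms are known for any fixed number of factories [10]. For $m\geqslant2$, listing the solutions just described solves (P1) with $O(n^{m-1})$ evaluations. Lower bounds are known for convex resource allocation [3], and Carstensen [2] constructed parametric 0-1 programs with superpolynomially many breakpoints. We know of no earlier result that determines the exponent for (P1) with $m\geqslant 3$. We will prove the following bounds for fixed $m$.

| Evaluations counted | Necessary | Sufficient |
|---|---|---|
| (P1), odd $m\geqslant3$ | $\Omega(n^{(m+1)/2})$ | $O(n^{(m+1)/2})$ |
| (P1), $m=4$ | $\Omega(n^{5/2})$ | $O(n^{5/2}\sqrt{\log n})$ |
| (P1), even $m\geqslant6$ | $\Omega(n^{(m+1)/2})$ | $O(n^{m/2}(n\log n)^{1-2/m})$ |
| (P3), head cost only, $m\geqslant 1$ | $\Omega(n^{\lceil m/2\rceil})$ | $O(n^{\lceil m/2\rceil})$ |

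Our algorithm splits the regions into two halves, as Horowitz and Sahni [4] did for the knapsack problem, and computes constrained Minkowski sums in the sense of Bernholt *et al.* [1]. The main new results are the lower bounds, which show that this halving is optimal for odd $m$, and a counting argument showing that for even $m\geqslant4$ the exponent is not an integer.

The lower bounds place many points of a Minkowski sum on or near a parabola. Koiran *et al.* [5] used a parabola to find about $t^{r/3}$ convexly independent points in a sum of $r$ sets of size $t$. We need more points, and we need them to be vertices of the convex hull of all sums in a strip. For this we borrow Toom's method of multiplication by interpolation [8].

Section 2 reduces (P3) to a question about planar point sets. Section 3 gives the algorithm and the upper bounds, and Section 4 the lower bounds. Implied constants may depend on $m$ unless we say otherwise.

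## 2. Reduction of (P3) to Planar Point Sets

Let the regions $V_1,\dots,V_m$, possibly empty, partition $\{1,\dots,n\}$. The problem is

$$
(\mathrm{P3})\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle f_0\Big(\sum_{j=1}^n x_{0j}\Big)+\sum_{i=1}^m\Big[f_i\Big(\sum_{j\in V_i}x_{ij}\Big)+\sum_{j\in V_i}(c_{0j}x_{0j}+c_{ij}x_{ij})\Big]\\
\text{subject to}&\displaystyle\sum_{j=1}^n x_{0j}\leqslant b,\\
&x_{0j}+x_{ij}=d_j,\quad x_{0j},x_{ij}\geqslant0,\quad j\in V_i,\quad i=1,\dots,m.
\end{array}\right.
$$

Here $b$ and the $d_j$ are positive integers, and $c_{ij}\geqslant0$. Put $a_i=\sum_{j\in V_i}d_j$. The functions $f_0$ on $[0,b]$ and $f_i$ on $[0,a_i]$ are continuous, nondecreasing and concave. Problem (P1) is the case $f_0=0$, and (P2) is the case $b=\sum_i a_i$.

An algorithm knows all data except the production costs, which it may evaluate at adaptively chosen real points. It must return an optimal solution, with probability at least $2/3$ if it is randomized. We count evaluations in the worst case over instances with at most $n$ warehouses.

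### 2.1. The master problem

Let $g_i(y)$ be the least transportation cost in region $i$ when the head factory sends $y$ units there. It is attained by serving warehouses from the head factory in increasing order of $c_{0j}-c_{ij}$; see [6]. Hence $g_i$ is affine between consecutive partial sums
$$0=a_{i0}<a_{i1}<\dots<a_{i,|V_i|}=a_i$$
of the demands in this order. We call these sums *break points*. The function
$$h_i(y)=f_i(a_i-y)+g_i(y)$$
is concave on every $I_{ij}=[a_{i,j-1},a_{ij}]$, and (P3) is equivalent to

$$
(\mathrm{MP})\quad\left|\begin{array}{ll}
\text{minimize}&F(\mathbf y)=f_0\big(\sum_{i}y_i\big)+\sum_{i}h_i(y_i)\\
\text{subject to}&\sum_i y_i\leqslant b,\quad 0\leqslant y_i\leqslant a_i,\quad i=1,\dots,m.
\end{array}\right.
$$

The next lemma is essentially Lemma 3.1 of [6].

LEMMA 2.1. *Problem (MP) has an optimal solution in which either (a) every $y_i$ is a break point, or (b) $\sum_iy_i=b$ and all $y_i$ but one are break points. Such a solution is integral.*

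*Proof.* The feasible set is a union of polytopes, each the intersection of the half-space $\sum_i y_i\leqslant b$ with a product of intervals between consecutive break points. On each of them $F$ is concave, so it attains its minimum at a vertex. Every vertex has one of the two forms. □

### 2.2. Corners

Write $p=(\xi(p),\eta(p))$ for a point of the plane, and let
$$\varphi_\lambda(p)=\eta(p)-\lambda\xi(p).$$
For a finite set $S\subset\mathbb R^2$ and an interval $J$, let $S[J]=\{p\in S\mid \xi(p)\in J\}$. A *corner of $S$ over $J$* is a point that is the unique minimizer of $\varphi_\lambda$ on $S[J]$ for some $\lambda$, which we call a *witness*. The corners are the vertices of the lower convex hull of $S[J]$. The witnesses of a corner form an open interval, and these intervals are ordered as the corners are.

LEMMA 2.2. *If $H$ is concave on $J$ and $S[J]\ne\emptyset$, then $\eta(p)+H(\xi(p))$ attains its minimum over $S[J]$ at a corner.*

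*Proof.* Every point of $S[J]$ lies on or vertically above a convex combination of corners. The function $\eta+H(\xi)$ is concave, and it is increasing in $\eta$. □

For $i=1,\dots,m$ define
$$P_i=\{(a_{ij},h_i(a_{ij}))\mid j=0,\dots,|V_i|\},\qquad J_{ij}=b-I_{ij},$$
and form the Minkowski sums
$$S_0=P_1+\dots+P_m,\qquad S_i=\sum_{l\ne i}P_l.$$
A point $p\in S_0[[0,b]]$ gives a feasible solution of value
$$\eta(p)+f_0(\xi(p)).\tag{2.1}$$
A point $p\in S_i[J_{ij}]$ gives one with $y_i=b-\xi(p)$, of value
$$\eta(p)+h_i(b-\xi(p))+f_0(b).\tag{2.2}$$
These include all solutions of types (a) and (b). By Lemma 2.2, only the corners need be examined.

## 3. Solution Method for the Master Problem

The following is a version of a result of Bernholt *et al.* [1]. We include a short proof.

LEMMA 3.1. *Let $P,Q\subset\mathbb R^2$, $N=|P|+|Q|$ and $\alpha<\beta$. Then $P+Q$ has at most $2N$ corners over $[\alpha,\beta]$. They can be found, each with a representation $p+q$, in $O(N\log N)$ arithmetic operations.*

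*Proof.* In each of $P$ and $Q$, keep only the lowest point of each abscissa.

First consider the single constraint $\xi\leqslant\beta$. For $p\in P$, let $\tau(p)$ be the largest slope of a segment joining $p$ to a point of $P$ on its left, or $-\infty$ if there is none. Define $\tau$ on $Q$ in the same way. If $p+q$ is a corner with witness $\lambda$, then $\lambda>\max\{\tau(p),\tau(q)\}$, since moving either summand to the left preserves feasibility.

Suppose $\tau(q)\leqslant\tau(p)$. Then $q$ is the rightmost $q'\in Q$ with $\tau(q')\leqslant\tau(p)$ and $\xi(p+q')\leqslant\beta$, because such a point to the right of $q$ would satisfy $\varphi_\lambda(q')<\varphi_\lambda(q)$. Thus $p$ determines $q$. In the other case $q$ determines $p$, so there are at most $N$ candidates. A left-to-right convex hull scan computes $\tau$. Inserting the points into search trees in order of $\tau$ then yields the candidates in time $O(N\log N)$. The constraint $\xi\geqslant\alpha$ is symmetric.

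Now let $w=\beta-\alpha$, and cover the abscissae of $P$ greedily by disjoint intervals $[\gamma,\gamma+w)$. A point of $P$ over such an interval can be paired only with points of $Q$ over $(\alpha-\gamma-w,\alpha-\gamma]$ or over $(\alpha-\gamma,\beta-\gamma]$. In the first case $\xi\leqslant\beta$ holds automatically, and in the second $\xi\geqslant\alpha$ does. We obtain one-sided problems of total size at most $2N$. Every corner over $[\alpha,\beta]$ is a corner in one of them, so it remains to take the lower hull of all their candidates. □

ALGORITHM B.

*Step 1.* Sort the warehouses of each region and compute $P_1,\dots,P_m$.

*Step 2.* For $i=0,\dots,m$, divide the summands of $S_i$ into two groups whose sizes differ by at most one. List the Minkowski sum of each group.

*Step 3.* Using Lemma 3.1, do the following:

1° Find the corners of $S_0$ over $[0,b]$ and evaluate (2.1) at them.

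2° For every $i\geqslant1$ and $j$, find the corners of $S_i$ over $J_{ij}$ and evaluate (2.2) at them.

*Step 4.* Return the transportation plan belonging to the least value found. □

THEOREM 3.2. *For fixed $m$, Algorithm B solves (P3) in $O(n^{\lfloor m/2\rfloor+1}\log n)$ arithmetic operations, with $O(n^{\lceil m/2\rceil})$ evaluations of $f_0$ and $O(n^{\lfloor m/2\rfloor+1})$ evaluations of $f_1,\dots,f_m$.*

*Proof.* Correctness was shown in Section 2.2. Step 1 uses $n+m$ evaluations. The lists of Step 2 have at most $(n+1)^{\lceil m/2\rceil}$ points for $i=0$, and at most $(n+1)^{\lfloor m/2\rfloor}$ points otherwise. There are $n$ intervals $J_{ij}$, so Lemma 3.1 gives the bounds. □

REMARK. In (P2) the capacity constraint is redundant, so only solutions of type (a) are needed. The lower hull of $S_0$ has at most $n+1$ vertices and is obtained by merging the edges of the lower hulls of the $P_i$ by slope. Hence (P2) takes $O(n\log n)$ operations and $O(n)$ evaluations, uniformly in $m\leqslant n$. This is a standard argument (compare [7]). It shows that the lower bounds of Section 4 are due to the capacity. □

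### 3.1. An even number of branch factories

If $m=2k$, then $S_i$ has $2k-1$ summands for $i\geqslant 1$. It can have on the order of $n^k$ corners over one interval, as we will see in Section 4. However, this cannot happen over $n$ disjoint intervals at once.

LEMMA 3.3. *Fix $k\geqslant2$ and let $r=2k-1$. Let $S=P_1+\dots+P_r$, where each $P_l\subset\mathbb R^2$ has at most $t$ points, $t\geqslant2$. The total number of corners of $S$ over at most $t$ pairwise disjoint compact intervals is $O\big(t^k(t\log t)^{1-1/k}\big)$.*

*Proof.* For each corner fix a tuple $z=(z_1,\dots,z_r)$, $z_l\in P_l$, whose sum it is. We apply $\xi$ and $\varphi_\lambda$ to a tuple through its sum. Let $[\alpha(z),\beta(z)]$ be the interval of $z$, and put
$$\omega(z)=\tfrac12(\beta(z)-\alpha(z)),\qquad \rho(z)=\beta(z)-\xi(z).$$
By the reflection $\xi\mapsto-\xi$, it suffices to count the set $Z$ of chosen tuples with $\rho(z)\leqslant\omega(z)$. Since the intervals are disjoint, no tuple is chosen twice, and $N=|Z|\leqslant t^r$. Choose pairwise distinct witnesses $\lambda(z)$, and let $\kappa(z)\in\{1,\dots,N\}$ be the rank of $\lambda(z)$ among them.

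Let $B$ be a $k$-element subset of $\{1,\dots,r\}$ and $A$ its complement. A *$B$-chain* is a maximal set of elements of $Z$ having the same interval and the same subtuple $z_A$, ordered by increasing $\xi$. There are at most $t^k$ such chains, and $\kappa$ increases along each. If $z$ has a predecessor $z^-$ and a successor $z^+$ in its $B$-chain, put
$$K_B(z)=[\kappa(z^-),\kappa(z^+)].$$

1° *Discarding a few tuples.* Let
$$\psi(z)=|\{y\in Z\mid\rho(z)\leqslant\rho(y)\leqslant\omega(z)\}|,\qquad \theta=t^{1/3}.$$
Then $1\leqslant\psi\leqslant N$, and $\psi$ increases along every chain. Call $z$ *regular* if, for every $B$, it has both neighbours in its $B$-chain and
$$\psi(z)-\psi(z^-)\leqslant\psi(z)/\theta.\tag{3.1}$$
When (3.1) fails, $\ln\psi$ grows by more than $1/\theta$. This happens at most $\theta\ln N$ times in a chain. Hence only $O(t^{k+1/3}\log t)$ tuples are irregular, which is within the claimed bound.

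Divide the regular tuples into at most $3r+1$ classes according to $\lfloor\log_\theta\psi(z)\rfloor$. It suffices to count one class $Z'$.

2° *If $z,w\in Z'$ and $z_B=w_B$, then $K_B(z)$ meets $K_B(w)$.* Otherwise we may assume
$$\lambda(z)<\lambda(z^+)<\lambda(w^-)<\lambda(w).$$
The inequality $\varphi_\lambda(w^-)<\varphi_\lambda(w)$ holds at $\lambda=\lambda(w^-)$. Since $\xi(w^-)<\xi(w)$, it also holds at $\lambda(z)$. The tuples $w^-$ and $w$ differ only on $B$, and $w_B=z_B$. Therefore the tuple $(z_A,w^-_B)$ is better than $z$ at $\lambda(z)$, and so it must lie to the left of $\alpha(z)$. This gives
$$\rho(w^-)\geqslant\xi(w)-\xi(w^-)>\xi(z)-\alpha(z)\geqslant\omega(z).$$
Likewise $(w_A,z^+_B)$ is better than $w$ at $\lambda(w)$ and must lie to the right of $\beta(w)$. This gives
$$\rho(z)\geqslant\xi(z^+)-\xi(z)>\rho(w).$$
Consequently $[\rho(z),\omega(z)]\subset[\rho(w),\rho(w^-))$, and
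$$\psi(z)\leqslant\psi(w)-\psi(w^-)\leqslant\psi(w)/\theta.$$
This is impossible within one class.

Pairwise intersecting intervals have a common point. We can thus choose numbers $T(B,u)$ such that
$$T(B,z_B)\in K_B(z)\quad\text{for all }B\text{ and all }z\in Z'.\tag{3.2}$$

3° *Counting.* Assign each $z\in Z'$ to a set $B$ for which $K_B(z)$ is longest. Let $\hat K(z)$ be the interval concentric with $K_B(z)$ and three times as long. Every $K_{B'}(z)$ contains $\kappa(z)$, so all of them lie in $\hat K(z)$.

Fix $B$ and a subtuple $v$ on $A$, and let $Z''$ consist of the $z\in Z'$ assigned to $B$ with $z_A=v$. There are $O(t^{k-1})$ such sets. For each $l\in B$ and each $p\in P_l$ occurring as $z_l$ in $Z''$, place a *mark* labelled $(l,p)$ at the point $T(A\cup\{l\},(v,p))$. This is defined because $|A\cup\{l\}|=k$. There are at most $kt$ marks. Each $z\in Z''$ is determined by its $k$ marks $(l,z_l)$, and by (3.2) they all lie in $\hat K(z)$.

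We claim that a real number $x$ lies in $\hat K(z)$ for only $O(t\log t)$ elements $z\in Z''$. The set $Z''$ meets at most $t$ different $B$-chains. Within one chain, the intervals $K_B(z)$ cover almost every point at most twice. Those of length in $[2^e,2^{e+1})$ with $x\in\hat K(z)$ are contained in $[x-2^{e+2},x+2^{e+2}]$, so there are at most 16 of them. Since $e$ takes $O(\log t)$ values, the claim follows.

There are therefore $O(t^2\log t)$ pairs consisting of an element $z\in Z''$ and a mark in $\hat K(z)$. For a positive integer $D$, only $O(t^2\log t/D)$ elements have more than $D$ marks in $\hat K(z)$. Order the marks from left to right, breaking ties arbitrarily. Each remaining element has its $k$ marks among $D$ consecutive ones, so there are at most $ktD^{k-1}$ such elements. With $D=\lceil(t\log t)^{1/k}\rceil$ we obtain
$$|Z''|=O\big(t(t\log t)^{1-1/k}\big).$$
Summing over the sets $Z''$ completes the proof. □

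THEOREM 3.4. *For fixed even $m\geqslant4$, Algorithm B makes $O\big(n^{m/2}(n\log n)^{1-2/m}\big)$ evaluations in total.*

*Proof.* For each $i\geqslant1$, apply Lemma 3.3 to $S_i$ with $k=m/2$ and $t=n+1$, once for the intervals $J_{ij}$ with odd $j$ and once for those with even $j$. The remaining evaluations number $O(n^{m/2})$. □

## 4. Lower Bounds for (P1) and (P3)

We first construct sums with many corners, and then show that an algorithm must examine a constant fraction of them.

### 4.1. Sums with many corners

Let $U=U_1\times\dots\times U_r$ be a product of finite sets. Call a function on $U$ *separable* if it is a sum of integer-valued functions of single coordinates. The next lemma uses the classical aggregation of several integer equations into one.

LEMMA 4.1. *Let $X$, $Y$ and the components of $\sigma:U\to\mathbb Z^q$ be separable. For $s\in\sigma(U)$, let $\nu(s)$ be the number of corners over $\mathbb R$ of*
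$$R_s=\{(X(u),Y(u))\mid\sigma(u)=s\}.$$
*There are sets $P_l\subset\mathbb Z^2$ with $|P_l|\leqslant|U_l|$ and pairwise disjoint compact intervals $J_s$ such that $S=\sum_lP_l$ has $\nu(s)$ corners over $J_s$. Each of them is also a corner over $(-\infty,\max J_s]$.*

*Proof.* Let the integer $\mu\geqslant1$ bound $|X|$, $|Y|$ and all $|\sigma_j|$. Put $M=2\mu+1$ and $\pi=\sum_jM^{j-1}\sigma_j$. Different values $s$ of $\sigma$ give different values $\pi_s$ of $\pi$. The map
$$u\mapsto(X+M\pi,\;Y-2M^2\pi)$$
has separable components, so its image is a sum $S$ of the required kind. The intervals $J_s=M\pi_s+[-\mu,\mu]$ are disjoint, and $S[J_s]$ is a translate of $R_s$.

Finite slopes between points of $R_s$ are at most $2\mu$ in absolute value, so each corner has a witness with $|\lambda|\leqslant M$. On $S$ we have
$$\varphi_\lambda=Y-\lambda X-(2M^2+\lambda M)\pi.$$
A point to the left of $J_s$ has $\pi\leqslant\pi_s-1$. Its value therefore exceeds that of the corner by at least $M^2-2\mu(1+M)=1$. □

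LEMMA 4.2. *Fix $k\geqslant1$. For every integer $\tau\geqslant 3$ there exist:*

*(i) $2k-1$ sets of $O(\tau)$ points whose sum has at least $\tau^k$ corners over one interval;*

*(ii) $2k$ sets of $O(\tau)$ points whose sum has at least $\tau^k$ corners over each of $\tau$ disjoint intervals;*

*(iii) if $k\geqslant2$, $2k-1$ sets of $O(\tau^2)$ points whose sum has at least $\tau^{2k-1}$ corners over each of $\tau^2$ disjoint intervals.*

*All coordinates are integers bounded by a polynomial in $\tau$. Each interval $J$ is compact, and its corners are also corners over $(-\infty,\max J]$.*

*Proof.* Let $r=2k-1$. For $u\in\mathbb Z^N$, let $\hat u$ be the polynomial of degree less than $N$ with $\hat u(e)=u_e$ for $e=1,\dots,N$. Newton's forward difference formula reads
$$\hat u(x)=\sum_{j<N}(\Delta^ju)_1\binom{x-1}{j}.$$
Thus the value of $\hat u$ at any integer is an integer linear form in $u$. Moreover, an upper bound on $\deg\hat u$ amounts to the vanishing of some of the integer linear forms $(\Delta^ju)_1$.

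Let $\mathcal U=\{0,1,\dots,(kr^{k-1}+1)\tau\}$. Choose an integer $T$ such that $u\mapsto\hat u(T)$ is injective on $\mathcal U^N$ for every $N\leqslant r$. The difference of two such interpolants has coefficients that are $O(\tau)$ and are multiples of $1/(r-1)!$. By Cauchy's root bound we can therefore take $T=O(\tau)$. For $N=r$, write $\hat u(T)=\sum_{e=1}^r\gamma_eu_e$. Then
$$\sum_{e=1}^r\gamma_e\,p(e)=p(T)\quad\text{for every polynomial $p$ of degree at most }2k-2.\tag{4.1}$$

(i) Take $U_e=\mathcal U$ and
$$X=\sum_e\gamma_eu_e,\qquad Y=\sum_e\gamma_eu_e^2.$$
Let $\sigma$ consist of the forms whose vanishing says $\deg\hat u<k$. If $\sigma(u)=0$, then (4.1) applies to $\hat u^2$ and gives $Y=X^2$. Every point of $R_0$ is therefore a corner. The polynomials of degree less than $k$ with coefficients in $\{0,\dots,\tau-1\}$ supply $\tau^k$ different points. Now apply Lemma 4.1.

(ii) Add a coordinate ranging over $\{1,\dots,\tau\}$, and append it to $\sigma$.

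(iii) Take $U_e=\mathcal U^2$, with elements $(u_e,v_e)$. This time let $\hat v$ interpolate only $v_1,\dots,v_{r-2}$, and write $\hat v(T)=\sum_{e\leqslant r-2}\gamma'_ev_e$. Let $\sigma$ consist of the forms expressing $\deg\hat u<k$ and $\deg\hat v<k-1$, together with
$$s_1=v_{r-1}-\hat v(r-1),\qquad s_2=v_r-\hat v(r).$$
We use the $\tau^2$ level sets of $\sigma$ on which both degree bounds hold and $s_1,s_2\in\{0,\dots,\tau-1\}$. Each has at least $\tau^k\tau^{k-1}$ elements, obtained from polynomials with coefficients in $\{0,\dots,\tau-1\}$. For a large integer $K$, put
$$X=K\hat u(T)+\hat v(T),$$
$$Y=K^2\sum_{e=1}^r\gamma_eu_e^2+2K\sum_{e=1}^r\gamma_eu_ev_e+\sum_{e=1}^{r-2}\gamma'_ev_e^2.$$
On one of these level sets, apply (4.1) to $\hat u^2$ and $\hat u\hat v$, and its analogue for $r-2$ nodes to $\hat v^2$, whose degree is at most $2k-4$. We obtain
$$Y=X^2+2K\delta(u),\qquad\delta(u)=\gamma_{r-1}s_1u_{r-1}+\gamma_rs_2u_r.$$

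Let $(u,v)$ and $(u',v')$ be different elements of the level set, with images $(X,Y)$ and $(X',Y')$. For $\lambda=2X$,
$$\varphi_\lambda(X',Y')-\varphi_\lambda(X,Y)=(X'-X)^2+2K(\delta(u')-\delta(u)).\tag{4.2}$$
If $u'=u$, then $\hat v'\ne\hat v$, since $s_1$ and $s_2$ are fixed. Hence $X'\ne X$ and (4.2) is positive.

For the other case, let the integer $C\geqslant1$ bound $|\hat v(T)|$ and $|\delta|$ on all these level sets, and set $K=8C$. If $u'\neq u$, then (4.2) is at least $(K-2C)^2-4KC>0$. So the elements of a level set give distinct corners, and Lemma 4.1 applies.

In all three cases the numbers used are polynomially bounded in $\tau$. □

### 4.2. Numerical example

We illustrate (i) with $k=2$, $T=5$ and the smaller range $u_e\in\{0,1,2\}$. Here $(\gamma_e)=(3,-8,6)$, $\sigma=u_1-2u_2+u_3$ and $|X|\leqslant18$. The points $(X+37\sigma,Y)$ form the sum of
$$P_1=\{(40u,3u^2)\},\quad P_2=\{(-82u,-8u^2)\},\quad P_3=\{(43u,6u^2)\},$$
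where $u=0,1,2$. Exactly five triples have their sum over $[-18,18]$:

| $(u_1,u_2,u_3)$ | $(2,1,0)$ | $(0,0,0)$ | $(1,1,1)$ | $(2,2,2)$ | $(0,1,2)$ |
|---|---|---|---|---|---|
| Sum | $(-2,4)$ | $(0,0)$ | $(1,1)$ | $(2,4)$ | $(4,16)$ |

All five sums lie on the parabola $\eta=\xi^2$, so all are corners.

### 4.3. From corners to production-transportation problems

LEMMA 4.3. *Let $0=e_0<\dots<e_q$ be integers. Let $h$ be $L$-Lipschitz on $[0,e_q]$ and concave on each $[e_{j-1},e_j]$. Then $h$ is the function $h_i$ of a region with $q$ warehouses, whose demands and transportation costs depend only on $L$ and the $e_j$.*

*Proof.* Take $d_j=e_j-e_{j-1}$, $c_{ij}=0$ and $c_{0j}=2Lj$. On the $j$th interval, $h-g_i$ is concave with slopes in $[-(2j+1)L,-(2j-1)L]$. It is therefore concave and nonincreasing on all of $[0,e_q]$. Put $f_i(z)=(h-g_i)(e_q-z)$. □

Call a corner *inner* if it is neither the first nor the last over its interval.

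LEMMA 4.4. *Let $S=P_1+\dots+P_r$, where $P_l\subset\mathbb Z^2$ and $|P_l|\leqslant t$.*

*(a) Suppose $S$ has $N\geqslant1$ inner corners in total over $W$ disjoint compact intervals. Then (P1), with $m=r+1$ and at most $rt+2W+1$ warehouses, needs at least $N/3-1$ evaluations of $f_m$.*

*(b) Suppose $S$ has $N\geqslant1$ inner corners over a half-line $(-\infty,\beta]$. Then (P3), with $m=r$ and at most $rt$ warehouses, needs at least $N/3-1$ evaluations of $f_0$.*

*Both bounds hold for randomized algorithms that know all the other cost functions.*

*Proof.* Keep only the lowest point of each abscissa in $P_l$. Translate so that the set $A_l$ of its abscissae has minimum 0, moving the intervals accordingly. Put
$$E=\sum_l\max_{p\in P_l}|\eta(p)|,\qquad\Lambda=2E+1.$$
Let $\ell_l$ be the piecewise affine interpolant of $P_l$, and define
$$h_l(y)=\ell_l(y)+\Lambda\operatorname{dist}(y,A_l)-\Lambda y,\qquad 0\leqslant y\leqslant\max A_l.$$
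This function is concave between consecutive points of $A_l$.

(a) Discard the intervals without inner corners. Shrink the others so that they end at their first and last corners, and let $\mathcal J$ be their union. Put $b=\sum_l\max A_l$. Let $G$ be the function on $\mathcal J$ whose graph over each interval is the lower hull of $S$ there. Extend $G$ continuously to $[0,b]$, affinely between the intervals and by constants at the two ends. Define
$$h_m(y)=-G(b-y)+\Lambda\operatorname{dist}(b-y,\mathcal J)-\Lambda y,\qquad0\leqslant y\leqslant b.$$
It has at most $2W+1$ concave pieces, with integer ends. Lemma 4.3 with $L=3\Lambda$ turns $h_1,\dots,h_m$ into an instance of (P1), for which

$$
\begin{aligned}
F(\mathbf y)+\Lambda b={}&\sum_{l\leqslant r}\ell_l(y_l)-G(b-y_m)\\
&+\Lambda\Big[\sum_{l\leqslant r}\operatorname{dist}(y_l,A_l)+\operatorname{dist}(b-y_m,\mathcal J)+b-\sum_{i\leqslant m}y_i\Big].
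\end{aligned}\tag{4.3}
$$

Let $\mathbf y$ be feasible and integral. If the bracket is nonzero, then (4.3) is at least $\Lambda-2E>0$. Otherwise (4.3) equals $\eta(p)-G(\xi(p))\geqslant0$ for a point $p\in S$ over $\mathcal J$. By Lemma 2.1, (4.3) is thus nonnegative on the whole feasible set. Every corner gives a feasible solution at which it is zero.

For an inner corner $p$, let $\chi_p$ be the piecewise affine hat function that equals 1 at $\xi(p)$ and vanishes at and beyond the two neighbouring corners. Define *instance $p$* by replacing $G$ with $G+\varepsilon\chi_p$. The slope of $G$ increases strictly at $\xi(p)$. So for small $\varepsilon\in(0,1]$, the new function is still convex on each interval, and Lemma 4.3 applies with the same $L$. Only $f_m$ changes, and its value at any one point changes in at most two of the $N$ instances.

In instance $p$ the minimum of (4.3) is negative, so every optimal solution has $\chi_p(b-y_m)>0$. A given solution is therefore optimal in at most two of these instances.

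Consider an algorithm making at most $Q$ evaluations of $f_m$. Fix its random choices and run it on the unperturbed instance. It has the same run on all but at most $2Q$ perturbed instances, and its output is optimal for at most two of those. Hence it solves at most $2Q+2$ of the $N$ instances. Averaging over the random choices gives $2Q+2\geqslant2N/3$.

(b) Let $b$ be the abscissa of the last corner, and let $G$ describe the lower hull of $S$ over $[0,b]$. Its slopes are at most $2E$ in absolute value. Thus $f_0(z)=\Lambda z-G(z)$ is concave and nondecreasing, and it remains so under the perturbations above. With the same $h_1,\dots,h_r$,
$$F(\mathbf y)=\sum_l\ell_l(y_l)-G\Big(\sum_ly_l\Big)+\Lambda\sum_l\operatorname{dist}(y_l,A_l).$$
As before, $F$ is nonnegative on the feasible set and vanishes at the solutions given by corners. The same perturbation argument applies, with $\sum_l y_l$ in place of $b-y_m$. □

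THEOREM 4.5. *Fix $m$. In the worst case, every deterministic or randomized exact algorithm needs*

*(a) $\Omega(n^{(m+1)/2})$ evaluations for (P1), if $m\geqslant3$;*

*(b) $\Omega(n^{\lceil m/2\rceil})$ evaluations of $f_0$ for (P3), if $m\geqslant1$.*

*This holds even when only one cost function is unknown, and the demands, capacity and transportation costs are integers bounded by a polynomial in $n$ whose degree depends on $m$.*

*Proof.* (a) If $m=2k+1$, Lemmas 4.2(ii) and 4.4(a) give instances with $O(\tau)$ warehouses that need $\Omega(\tau^{k+1})$ evaluations. If $m=2k$, Lemmas 4.2(iii) and 4.4(a) give instances with $O(\tau^2)$ warehouses that need $\Omega(\tau^{2k+1})$ evaluations. Take $\tau$ to be a small constant multiple of $n$ or of $\sqrt n$, respectively.

(b) Let $k=\lceil m/2\rceil$. Apply Lemma 4.4(b) to the sets of Lemma 4.2(i) if $m$ is odd, and to those of Lemma 4.2(ii) if $m$ is even.

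The bound on the data follows from the bound on the coordinates in Lemma 4.2. □

REMARK. Theorems 3.2, 3.4 and 4.5 establish the table of Section 1. For even $m\geqslant6$ we have not determined the exponent; we have only confined it to $[(m+1)/2,\ m/2+1-2/m]$. For $m=4$ we do not know whether the factor $\sqrt{\log n}$ is needed. Theorem 3.4 concerns evaluations only, and our bound on arithmetic operations for $m=4$ remains $O(n^3\log n)$. □
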